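# Honest-but-Curious Oblivious Transfer above Shannon Capacity via Broadcast Channels with Non-Colluding Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghaee, Deppe and Boche study oblivious transfer (OT) from one sender to two receivers over a broadcast channel $X\to(Y_1,Y_2)$. In their non-colluding model the parties are honest-but-curious, and one receiver's transfer need not be hidden from the other receiver. They state that each rate is at most the Shannon capacity of its link, and that the sum rate is at most $\max I(X;Y_1,Y_2)$. We show that both bounds fail, and by how much.

Our main result is a protocol in which the second receiver samples a decoy channel output for the first. Under explicit conditions, which hold on an open set of binary channels, it attains the first receiver's exact OT capacity $\max I(Y_1;X,Y_2)$. Consider a cascade $X\to Y_2\to Y_1$ of binary symmetric channels with crossover probabilities $a\in[\frac18,\frac12)$ and $b<\frac12$. This capacity is $1-h(b)$ whenever $1-h(b)\le\frac12(1-h(a))$, and it exceeds the link's Shannon capacity by an unbounded factor.

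The sum-rate bound can be exceeded by a factor of $4/3$ and no more. We also determine the full non-colluding capacity region for two independent erasure channels and for every binary linear broadcast channel.

## 1 Introduction

For ordinary communication over a broadcast channel, only the two marginal channels matter. Once the users can talk in public and must keep secrets from one another, the joint law of the noise matters too, because correlated noise gives the receivers shared randomness that the sender does not know.

In oblivious transfer [2, 3], Alice holds two strings and Bob obtains one of them. Bob learns nothing about the other string, and Alice learns nothing about his choice. OT suffices for secure two-party computation [4] and can be built from noisy channels [5]. Aghaee, Deppe and Boche [1] consider two simultaneous transfers, to Bob-1 and Bob-2, over a discrete memoryless broadcast channel (DM-BC). For non-colluding honest-but-curious parties, their Theorem 1 states

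$$R_i\le\min\Big\{\max_{P_X}I(X;Y_i),\ \max_{P_X}H(X|Y_i)\Big\},\qquad R_1+R_2\le\max_{P_X}I(X;Y_1,Y_2).\tag{1}$$

We keep their security conditions and prove the following.

- **Individual rates.** The bound $R_1\le\max I(X;Y_1)$ fails by an unbounded factor on the physically degraded binary symmetric broadcast channel. We find Bob-1's exact OT capacity for a range of these channels, and for an open set of binary channels.
- **Sum rate.** The sum-rate bound becomes true after multiplication by $4/3$, and no smaller constant works.
- **Capacity regions.** For independent erasure channels the region is a rectangle, which corrects [1, Theorem 3]. For binary linear channels it is given by three conditional mutual informations.

The bound $R_i\le\max H(X|Y_i)$ remains valid on a public channel.

Section 2 explains the idea, and Section 3 collects tools. Section 4 reviews earlier work. Sections 5 and 6 give the model and the results, and Section 7 concludes. The main proofs are in the appendices.

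## 2 Motivation

Suppose Alice ends a protocol with two candidates $Y^n,Y'^n$ for Bob-1's output and cannot tell which is real. She can then encrypt her two strings with hashes of the two candidates. The rate is Bob-1's remaining uncertainty about the decoy $Y'^n$.

Both candidates must look like noisy versions of $X^n$. If they are independent given $X^n$, they are usually correlated with each other, and $I(Y;Y')$ bits per symbol are lost. To avoid this loss, the decoy's noise must be correlated with the real noise so that the dependence through $X$ cancels. Sampling such a decoy directly takes both $X^n$ and $Y^n$, and neither Alice nor Bob-1 may know both.

Bob-2 may know both. When $I(Y_1;Y_2|X)>0$, a hash of $Y_1^n$ can be long enough for him to decode, once he knows $X^n$, and still leave Alice with exponentially many candidates. He picks the decoy among these. The bits saved by the short hash also add to the rate, which reaches $I(X;Y_1)+I(Y_1;Y_2|X)$.

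## 3 Preliminaries

### Notation

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy. A bar denotes the other element of $\{0,1\}$ or of $\{1,2\}$. A quantity is *negligible* if it is $2^{-\Omega(n)}$. Two laws are *close* if their statistical distance is negligible.

A *hash of rate $r$* is a random function with $\lceil nr\rceil$ output bits, drawn from a two-universal family. Thus two distinct inputs collide with probability at most $2^{-\lceil nr\rceil}$.

### Couplings

Let $W_1$ be the channel from $X$ to $Y_1$. A *symmetric coupling* is a kernel $\pi(y,y'|x)=\pi(y',y|x)$ whose two marginals are $W_1(\cdot|x)$. We write $(X,Y,Y')\sim P_X\pi$.

Let $P_Y$ be the output law. If $W_1(y|x)\ge P_Y(y)/2$ for all $x,y$, then

$$\pi(y,y'|x)=W_1(y|x)P_Y(y')+P_Y(y)W_1(y'|x)-P_Y(y)P_Y(y')\tag{2}$$

is a symmetric coupling. Averaging over $x$ shows that it makes $Y$ and $Y'$ independent.

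### Entropy and hashing

**Lemma 1** ([17, Lemma 2]). If two laws of $(S,T)$ are at statistical distance at most $\varepsilon\le1$, their values of $H(S|T)$ differ by at most $2\varepsilon\log|\mathcal S|+(1+\varepsilon)h\big(\frac{\varepsilon}{1+\varepsilon}\big)$.

The next lemma is a variant of the distributed leftover hash lemma [18].

**Lemma 2.** Let $(G^n,G'^n,S^n)$ be i.i.d. Let $f_1,f_2,f_3$ be hashes of rates $r_1,r_2,r_3$, independent of each other and of the source.

(a) If $r_1<H(G|S)$, then $f_1(G^n)$ is close to uniform and independent of $(S^n,f_1)$.

(b) If also $r_2<H(G'|S)$ and $r_1+r_2+r_3<H(G,G'|S)$, then $\big(f_1(G^n),f_2(G'^n),f_3(G^n,G'^n,S^n)\big)$ is close to uniform and independent of $(S^n,f_1,f_2,f_3)$.

*Proof.* We prove (b). Part (a) is the same calculation with one hash.

Fix a small $\eta>0$ and a value $s$ of $S^n$. Let $\mu$ be the restriction of $P(g,g'|s)$ to the pairs of sequences satisfying

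$$P(g|s)\le2^{-n(H(G|S)-\eta)},\quad P(g'|s)\le2^{-n(H(G'|S)-\eta)},\quad P(g,g'|s)\le2^{-n(H(G,G'|S)-\eta)}.$$

By Hoeffding's inequality, the discarded mass is negligible on average over $s$.

Let $m$ be the mass of $\mu$ and $\nu$ its image under the hashes. Let $N_1,N_2,N_3$ be the output sizes, and put $N=N_1N_2N_3$. Apply Cauchy–Schwarz, and then split the collision probability according to whether $g$, $g'$, both or neither coincide. This gives

$$\mathbb E\Big\|\nu-\frac mN\Big\|_1^2\le N\,\mathbb E\sum_o\nu(o)^2-m^2\le N_1\sum_g\mu(g)^2+N_2\sum_{g'}\mu(g')^2+N\sum_{g,g'}\mu(g,g')^2.$$

For small $\eta$, all three terms are negligible, uniformly in $s$. ∎

## 4 Related Work

Nascimento and Winter [6] introduced OT capacity. The following two-party results are the most relevant here.

- *Upper bounds.* Ahlswede and Csiszár [7] proved $C_{\rm OT}\le\max_{P_X}\min\{I(X;Y),H(X|Y)\}$. Rao and Prabhakaran [8] sharpened this bound.
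- *Erasure channels.* The binary erasure channel BEC($p$) has OT capacity $\min\{p,1-p\}$ [7].
- *Reverse reconciliation.* Koyama and Watanabe [9] let Alice decode two candidate sequences from a hash sent by Bob. They obtain the rate $h(2p(1-p))-h(p)$ on the binary symmetric channel BSC($p$), and the exact capacity of the ternary typewriter channel.

The protocol of [9] is the closest to ours, and we also use two candidates. Its BSC rate equals $I(X;Y)-I(Y;Y')$ for a conditionally independent copy $Y'$. What we add is a third party who chooses the decoy. This can remove the loss $I(Y;Y')$, and it gains the term $I(Y_1;Y_2|X)$.

Mishra, Dey, Prabhakaran and Diggavi [10] treat erasure broadcast channels with a silent eavesdropper or with two receivers who may collude. Pei, Kang and Liu [11] continue the eavesdropper problem. For the non-colluding model of [1], we know of no earlier rate above a link's Shannon capacity.

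It is classical that a non-colluding third party makes OT possible when private links are available [12, 13]. Here there are no private links, and the question is the exact rate. Helpers are also known to increase secret-key rates [14].

Our converse combines the method of [7] with the round-by-round accounting used for secret keys [15]. The analysis of the decoy follows the random-binning method of Yassaee, Aref and Gohari [16]. The last step of our protocol is Beaver's derandomization of OT [19].

## 5 System model

The channel is $W(y_1,y_2|x)$. Alice holds uniform strings $M_{i0},M_{i1}\in\{0,1\}^{k_i}$ for $i=1,2$, and Bob-$i$ holds a uniform bit $Z_i$. The parties have private randomness $\omega_A,\omega_1,\omega_2$. All these variables are independent.

Alice uses the channel $n$ times. Before, between and after these uses, the parties take turns sending finitely many messages on a public channel. Each message and channel input is a function of its sender's current view. Let $\mathbf C$ be the transcript, and put

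$$A=(M_{10},M_{11},M_{20},M_{21},\omega_A),\qquad B_i=(Z_i,\omega_i,Y_i^n).$$

The final views are $U=(A,X^n,\mathbf C)$ for Alice and $V_i=(B_i,\mathbf C)$ for Bob-$i$. Bob-$i$ computes an estimate $\hat M_i$ from $V_i$.

**Definition 1** (non-colluding parties, following [1]). A pair $(R_1,R_2)$ is achievable if there are protocols with $k_i/n\to R_i$ such that, for $i=1,2$,

$$\Pr[\hat M_i\ne M_{iZ_i}]\to0,\tag{3}$$

$$I(M_{i\bar Z_i};V_i)\to0,\tag{4}$$

$$I(Z_1,Z_2;U)\to0.\tag{5}$$

The capacity region $\mathcal C_{\rm OT}$ is the closure of the set of achievable pairs, where $k_i=0$ is allowed. Bob-1's capacity $C^{(1)}_{\rm OT}$ is the largest $R_1$ in this region.

**Remark 1.** These conditions do not hide Bob-1's strings or choice from Bob-2, and our main protocol uses this freedom. On a physically degraded channel $X\to Y_2\to Y_1$, the strings could not be hidden from Bob-2 at any positive rate, since $I(X;Y_1|Y_2)=0$ [15].

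**Remark 2.** The discussion channel in [1] is public, but the security conditions there list only Bob-$i$'s own exchange $\mathbf C_i$ with Alice in $V_i$. All our protocols also work under that reading, since Alice can forward messages. The bound $R_1\le\max I(Y_1;X,Y_2)$ also holds under it (Appendix A). Hence all our counterexamples to (1), as well as Theorem 3 and Corollaries 1 and 2, are valid under both readings.

## 6 Main results

We begin with an outer bound that replaces (1). Join $x$ to $y_i$ whenever $\Pr[Y_i=y_i|X=x]>0$, and let $Q_i$ be the connected component that contains $X$. Both Alice and Bob-$i$ know $Q_i$. It is constant for strictly positive channels.

**Theorem 1.** For every DM-BC and every $(R_1,R_2)\in\mathcal C_{\rm OT}$, there is an input law $P_X$ such that, for $i=1,2$,

$$R_i\le I(X;Y_i|Q_i)+I(Y_1;Y_2|X),\tag{6}$$

$$R_1+R_2\le I(X;Y_1|Q_1)+I(X;Y_2|Q_2)+I(Y_1;Y_2|X),\tag{7}$$

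$$R_i+\tfrac12R_{\bar i}\le I(X;Y_1,Y_2),\tag{8}$$

$$R_i\le\min\{H(X|Y_i),\ \tfrac12H(X|Q_i)\}.\tag{9}$$

In particular, $R_1\le\max_{P_X}I(Y_1;X,Y_2)$ and $R_1+R_2\le\frac43\max_{P_X}I(X;Y_1,Y_2)$.

*Proof.* See Appendix A. ∎

**Theorem 2.** Fix a DM-BC, an input law $P_X$ and a symmetric coupling $\pi$. Put

$$L=I(Y;Y'),\qquad J=I(Y;Y'|X),\qquad\gamma=I(Y_1;Y_2|X).$$

If $J<\gamma$, then

$$C^{(1)}_{\rm OT}\ge\min\Big\{I(Y_1;X,Y_2)-L,\ \ \tfrac12\big(I(X;Y_2)-L\big),\ \ I(X;Y_2)-I(X;Y_1)-J\Big\}.\tag{10}$$

*Proof.* Protocol 1 achieves every positive rate below (10). See Appendix B. ∎

---

**Protocol 1.** OT to Bob-1 with a decoy chosen by Bob-2.

*Parameters:* A rate $R>0$ below (10), and numbers $g$ and $\delta>0$ with

$$\max\{J,\ R+L-I(X;Y_1)\}<g<\min\{\gamma,\ I(X;Y_2)-I(X;Y_1)-R-2\delta\}.\tag{11}$$

Alice draws and publishes the following independent hashes:

- $\alpha$ on $\mathcal X^n$, of rate $r_\alpha=H(X|Y_2)+\delta$;
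- $\beta_0,\beta_1$ on $\mathcal Y_1^n$, of rate $r_\beta=H(Y_1|X)-g$;
- $\varphi$ on $\mathcal X^n\times\mathcal Y_1^n\times\mathcal Y_1^n$, of rate $r_\varphi=2g-J+\delta$;
- $\kappa_0,\kappa_1$ on $\mathcal Y_1^n$, of rate $R$.

*Goal:* Bob-1 obtains $M_{1Z_1}$. Here $k_1=\lceil nR\rceil$ and $k_2=0$.

*The protocol:*

1. Alice transmits $X^n\sim P_X^n$ and publishes $\alpha(X^n)$.
2. Bob-1 draws a uniform bit $c$. He sets $T_c=\beta_c(Y_1^n)$, draws $T_{\bar c}$ uniformly, and publishes $(T_0,T_1)$.
3. Bob-2 decodes $X^n$ from $Y_2^n$ and $\alpha(X^n)$. He then decodes $(c,Y_1^n)$ as the unique pair $(j,y)$ such that $\beta_j(y)=T_j$ and $y$ is jointly typical with $(X^n,Y_2^n)$.
4. Bob-2 sets $S_c=Y_1^n$. He draws $S_{\bar c}$ from $P^n_{Y'|XY}(\cdot|X^n,S_c)$, conditioned on $\beta_{\bar c}(S_{\bar c})=T_{\bar c}$. He publishes $F=\varphi(X^n,S_0,S_1)$.
5. Alice decodes $(S_0,S_1)$ as the unique pair that is jointly typical with $X^n$ under $P_X\pi$ and matches $T_0,T_1,F$.
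6. Bob-1 publishes $D=c\oplus Z_1$. Alice publishes $E_j=M_{1j}\oplus\kappa_{j\oplus D}(S_{j\oplus D})$ for $j=0,1$. Bob-1 outputs $E_{Z_1}\oplus\kappa_c(Y_1^n)$.

If a decoder finds no unique answer, or the event in step 4 has probability zero, a fixed default value is used.

---

The two bounds meet when the decoy is independent of the real output and Bob-2's channel is good enough.

**Theorem 3.** Let $P_X$ maximize $I(Y_1;X,Y_2)$. Suppose that under $P_X$:

(i) some symmetric coupling has $I(Y;Y')=0$ and $I(Y;Y'|X)<I(Y_1;Y_2|X)$;

(ii) $I(X;Y_2)\ge2I(Y_1;X,Y_2)$.

Then

$$C^{(1)}_{\rm OT}=I(Y_1;X,Y_2)=I(X;Y_1)+I(Y_1;Y_2|X).$$

*Proof.* Theorem 1 gives the upper bound. Put $I^*=I(X;Y_1)+\gamma$. Since $L=0$, the first term of (10) is $I^*$. The second is at least $I^*$ by (ii). Since $J<\gamma$, the third exceeds $I(X;Y_2)-I^*\ge I^*$. ∎

The next three corollaries are proved in Appendix C.

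**Corollary 1.** Let $Y_2$ be the output of a BSC($a$) with input $X$, and let $Y_1$ be the output of a BSC($b$) with input $Y_2$, where $0<a,b<\frac12$. If $a\ge\frac18$ and $1-h(b)\le\frac12(1-h(a))$, then

$$C^{(1)}_{\rm OT}=1-h(b).$$

The same formula holds for every $a\in(0,\frac12)$ once $b$ is close enough to $\frac12$. In both cases $C^{(1)}_{\rm OT}\ge(1-2a)^{-2}\max_{P_X}I(X;Y_1)$.

In this range, Bob-1's OT capacity is the Shannon capacity of the second stage alone. For $(a,b)=(\frac14,\frac13)$ it is about $0.0817$, while (1) would allow only about $0.0201$. The ratio is unbounded as $a\to\frac12$. Time-sharing with a two-party protocol for Bob-2 gives violations of (1) in which both rates are positive.

The result survives perturbations that destroy symmetry and degradedness.

**Corollary 2.** Among DM-BCs with binary input and outputs, the cascade with $(a,b)=(\frac14,\frac13)$ has an open neighbourhood on which

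$$C^{(1)}_{\rm OT}=\max_{P_X}I(Y_1;X,Y_2)>\max_{P_X}I(X;Y_1).$$

The individual bound in (1) depends only on Bob-1's marginal channel. For a sufficiently noisy BSC, the best valid bound of that kind is a constant.

**Corollary 3.** Let $\frac14\le p\le\frac12$. Over all DM-BCs whose marginal $X\to Y_1$ is BSC($p$), the largest value of $C^{(1)}_{\rm OT}$ is exactly $\frac12$.

We now turn to complete capacity regions.

**Theorem 4.** For two independent channels BEC($p_1$) and BEC($p_2$) with a common input,

$$\mathcal C_{\rm OT}=\big[0,\min\{p_1,1-p_1\}\big]\times\big[0,\min\{p_2,1-p_2\}\big].$$

*Proof.* See Appendix D. ∎

At $p_1=p_2=\frac12$, the sum rate is $1$ and $\max I(X;Y_1,Y_2)=\frac34$. So the constant $\frac43$ in Theorem 1 is optimal. The region stated in [1, Theorem 3] is $R_i\le1-p_i$, $R_1+R_2\le1-p_1p_2$. It omits this point, and it contains unachievable points whenever some $p_i<\frac12$.

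A *binary linear* DM-BC has outputs $Y_i=G_iX+H_iN$. Here $X$ and $N$ are vectors over $\mathbb F_2$, $N$ is uniform noise, and $G_i,H_i$ are fixed matrices.

**Theorem 5.** For a binary linear DM-BC, $\mathcal C_{\rm OT}$ is the set of nonnegative pairs satisfying

$$2R_1\le I(X;Y_2|Y_1),\qquad2R_2\le I(X;Y_1|Y_2),\qquad R_1+R_2\le I(Y_1;Y_2|X),$$

where $X$ is uniform.

*Proof.* See Appendix E. ∎

For the scalar channel $Y_1=N$, $Y_2=X\oplus N$, the region is $[0,\frac12]^2$, although each output alone is independent of the input.

## 7 Conclusion

In the non-colluding honest-but-curious model, the OT capacity of a link depends on the joint law of the two outputs. Under the conditions of Theorem 3 it equals $I(X;Y_1)+I(Y_1;Y_2|X)$. The Shannon-capacity bound in (1) can be exceeded by any factor, and the sum-rate bound by a factor of exactly $4/3$.

We have not determined Bob-1's capacity for all cascade parameters, nor the trade-off between $R_1$ and $R_2$ on a cascade. We make no claim about colluding or malicious parties.

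## Appendix A. Proof of Theorem 1

**Lemma 3.** Put $\Phi_i=I(A;B_i|Q_i^n,\mathbf C)$. Every protocol satisfies, for each nonempty $\mathcal I\subseteq\{1,2\}$,

$$\sum_{i\in\mathcal I}\Phi_i\le\sum_{l=1}^n\Big[I(Y_{1l};Y_{2l}|X_l)+\sum_{i\in\mathcal I}I(X_l;Y_{il}|Q_{il})\Big].\tag{12}$$

It also satisfies

$$I(A;B_1,B_2|\mathbf C)\le\sum_{l=1}^nI(X_l;Y_{1l},Y_{2l}),\qquad I(A;B_1,B_2|X^n,\mathbf C)=0.\tag{13}$$

*Proof.* We follow $\Phi_1$, $\Phi_2$ and $\Gamma=I(B_1;B_2|A,\mathbf C)$ through the protocol. At each moment, $B_i$, $\mathbf C$ and the sequence $\mathbf Q_i$ of components include only what has been generated so far. All three quantities start at zero. Past inputs, and hence $\mathbf Q_i$, are functions of $(A,\mathbf C)$.

*Alice sends a message $T$.* It is a function of $(A,\mathbf C)$, so $\Gamma$ is unchanged. The new value of $\Phi_i$ is at most $I(A,T;B_i|\mathbf Q_i,\mathbf C)=\Phi_i$.

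*Bob-$j$ sends a message $T$.* It is a function of $(B_j,\mathbf C)$, so $\Phi_j$ does not increase. By the chain rule, $\Gamma$ decreases by exactly $d=I(T;B_{\bar j}|A,\mathbf C)$. The new value of $\Phi_{\bar j}$ is at most

$$I(A,T;B_{\bar j}|\mathbf Q_{\bar j},\mathbf C)=\Phi_{\bar j}+d.$$

Thus no message increases $\Gamma+\sum_{i\in\mathcal I}\Phi_i$.

*Channel use $l$.* Given $(A,\mathbf C)$, the new outputs have law $W(\cdot,\cdot|X_l)$ and are independent of $(B_1,B_2)$. So $\Gamma$ increases by $I(Y_{1l};Y_{2l}|X_l)$. The new value of $\Phi_i$ is

$$I(A;B_i|\mathbf Q_i,Q_{il},\mathbf C)+I(A;Y_{il}|B_i,\mathbf Q_i,Q_{il},\mathbf C).$$

The first term is at most $\Phi_i$, because $Q_{il}$ is a function of $(A,\mathbf C)$. The second is at most $H(Y_{il}|Q_{il})-H(Y_{il}|X_l)=I(X_l;Y_{il}|Q_{il})$.

Summing the increments and using $\Gamma\ge0$ proves (12).

For (13), treat the two Bobs as one party and replace $Q_{il}$ by $q(X_l)$, for any function $q$. By the same steps, messages do not increase the conditional mutual information, and use $l$ adds at most $I(X_l;Y_{1l},Y_{2l}|q(X_l))$. Take $q$ constant for the first claim and $q(x)=x$ for the second. ∎

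Now take protocols satisfying (3)–(5). By (5) and Pinsker's inequality, conditioning on a value of $Z_i$ or of $(Z_1,Z_2)$ changes the law of $U$ by $o(1)$. Lemma 1 then gives:

> $(*)$ The entropy of any tuple of Alice's strings, given any function of $U$, changes by $o(n)$ under such conditioning.

Fano's inequality and (4) give, for $j=0,1$,

$$H(M_{ij}|V_i,Z_i=j)=o(n),\qquad H(M_{i\bar j}|V_i,Z_i=j)\ge k_i-o(1).\tag{14}$$

Since $(Q_i^n,\mathbf C)$ is a function of $V_i$, it follows that $H(M_{i\bar j}|M_{ij},Q_i^n,\mathbf C,Z_i=j)\ge k_i-o(n)$. By $(*)$ we may drop the condition $Z_i=j$. Doing so for both $j$ gives

$$H(M_{ij}|Q_i^n,\mathbf C)\ge k_i-o(n),\qquad H(M_{i0},M_{i1}|Q_i^n,\mathbf C)\ge2k_i-o(n).\tag{15}$$

*Bounds (6) and (7).* The variable $B_i$ contains $Z_i$. Hence (14), (15) and $(*)$ give

$$\Phi_i\ge\tfrac12\sum_jI(M_{ij};B_i|Q_i^n,\mathbf C,Z_i=j)\ge k_i-o(n).$$

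We combine this with (12).

*Bound (8).* Conditioning on $(Z_1,Z_2)$ and using Fano's inequality and $(*)$, we get

$$I(A;B_1,B_2|\mathbf C)\ge\tfrac14\sum_{j,j'}H(M_{1j},M_{2j'}|\mathbf C)-o(n).$$

For each $j'$, submodularity and (15) give

$$\begin{aligned}H(M_{10},M_{2j'}|\mathbf C)+H(M_{11},M_{2j'}|\mathbf C)&\ge H(M_{10},M_{11},M_{2j'}|\mathbf C)+H(M_{2j'}|\mathbf C)\\&\ge2k_1+k_2-o(n).\end{aligned}$$

So $k_1+k_2/2\le I(A;B_1,B_2|\mathbf C)+o(n)$, which we combine with (13). The case $i=2$ is symmetric.

*Bound (9).* By (13) and (14),

$$H(M_{ij}|X^n,\mathbf C,Z_i=j)=H(M_{ij}|X^n,V_i,Z_i=j)=o(n).$$

By $(*)$, $H(M_{i0},M_{i1}|X^n,\mathbf C)=o(n)$. With (15), this gives $2k_i\le\sum_lH(X_l|Q_{il})+o(n)$. With (4), it gives

$$k_i\le H(X^n|V_i)+o(n)\le\sum_lH(X_l|Y_{il})+o(n).$$

Every single-letter expression above is concave and continuous in the input law. Replace the laws of the $X_l$ by their average, divide by $n$, and pass to a convergent subsequence. This proves (6)–(9), and compactness extends them to the closure.

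Since $Q_1$ is a function of $X$, we have $I(X;Y_1|Q_1)\le I(X;Y_1)$. So (6) gives $R_1\le I(Y_1;X,Y_2)$. Adding the two cases of (8) gives the factor $\frac43$. ∎

*The other reading in Remark 2.* Suppose Bob-$i$ sees only $\mathbf C_i$, and follow $I(A,B_2;B_1|\mathbf C_1)$ through the protocol. Each message in $\mathbf C_1$ is a function of $(B_1,\mathbf C_1)$ or of $(A,B_2,\mathbf C_1)$, so it does not increase this quantity. Channel use $l$ adds

$$I(A,B_2,Y_{2l};Y_{1l}|B_1,\mathbf C_1)\le I(Y_{1l};X_l,Y_{2l}).$$

The argument for $\Phi_1$, with $\mathbf C_1$ in place of $(Q_1^n,\mathbf C)$, shows that the final value is at least $k_1-o(n)$. Hence $R_1\le\max I(Y_1;X,Y_2)$.

## Appendix B. Proof of Theorem 2

*Parameters.* A number $g$ satisfying (11) exists for small $\delta$ if, at $\delta=0$, each of the two lower limits is below each of the two upper limits. These four inequalities are $J<\gamma$ and the three bounds on $R$ in (10). All hash rates are then positive. We will use

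$$H(Y'|X,Y)=H(Y_1|X)-J,\quad H(Y'|Y)=H(Y_1)-L,\quad H(Y_1|X,Y_2)=H(Y_1|X)-\gamma.\tag{16}$$

*Two auxiliary experiments.* The *corrected* experiment is Protocol 1 with every decoded value replaced by the true one.

In the *ideal* experiment, $(X^n,S_0,S_1)$ is drawn i.i.d. from $P_X\pi$, independently of $c$, the hashes and the parties' inputs. We set $Y_1^n=S_c$, draw $Y_2^n$ from $P^n_{Y_2|XY_1}(\cdot|X^n,S_c)$, and put $T_j=\beta_j(S_j)$ for both $j$. The other messages are computed as in the corrected experiment.

Let $\Omega$ consist of the parties' inputs, the hashes, $c$, $X^n$, $Y_1^n$ and $Y_2^n$. It has the same law in both experiments. By step 4 and the symmetry of $\pi$, the conditional law of $S_{\bar c}$ given $(\Omega,T_{\bar c})$ is also the same.

The experiments therefore differ only in the law of $T_{\bar c}$ given $\Omega$. In the corrected experiment it is uniform. In the ideal one it is a hash of a sample from $P^n_{Y'|XY}(\cdot|X^n,Y_1^n)$. Since $g>J$, we have $r_\beta<H(Y'|X,Y)$. By Lemma 2(a), the two experiments are close.

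*Correctness.* We use the Slepian–Wolf union bound [20], with a sufficiently small typicality tolerance.

Consider step 3 in the corrected experiment. Bob-2 recovers $X^n$ with negligible error because $r_\alpha>H(X|Y_2)$. Any pair $(j,y)\ne(c,Y_1^n)$ passes the hash test with probability at most $2^{-nr_\beta}$. For $j=c$ this is two-universality, and for $j=\bar c$ it holds because $T_{\bar c}$ is uniform. Since $g<\gamma$, we have $r_\beta>H(Y_1|X,Y_2)$. So he recovers $(c,Y_1^n)$ with negligible error.

Consider step 5 in the ideal experiment. The typical competitors that differ from $(S_0,S_1)$ in exactly one component have exponent $H(Y'|X,Y)$. Those that differ in both have exponent $H(Y,Y'|X)$. They pass the tests with probability at most $2^{-n(r_\beta+r_\varphi)}$ and $2^{-n(2r_\beta+r_\varphi)}$, respectively. By (16),

$$r_\beta+r_\varphi=H(Y'|X,Y)+g+\delta,\qquad2r_\beta+r_\varphi=H(Y,Y'|X)+\delta.$$

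So Alice's error is negligible in the ideal experiment, and hence in the corrected one.

The real and corrected experiments agree until the first decoding error. Thus the real experiment is close to the ideal one. In the ideal experiment Bob-1's output is always $M_{1Z_1}$, since $Z_1\oplus D=c$. This proves (3).

*Security for the receivers.* In the ideal experiment, Alice's view is a function of her strings, the hashes, $(X^n,S_0,S_1)$ and $D$. All of these except $D$ are jointly independent of $(c,Z_1,Z_2)$, and $D=c\oplus Z_1$ with $c$ uniform. So her view is independent of $(Z_1,Z_2)$. Lemma 1 gives (5) for the real protocol.

*Security for Alice.* Work in the ideal experiment and fix $(c,Z_1)$. Apply Lemma 2(b) with

$$(G^n,G'^n,S^n)=(X^n,S_{\bar c},S_c),\qquad f_1=\alpha,\quad f_2=(\beta_{\bar c},\kappa_{\bar c}),\quad f_3=\varphi.$$

Put $\Delta=I(X;Y_2)-I(X;Y_1)$. The three hypotheses follow from (11) and (16):

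$$\begin{aligned}H(X|Y)-r_\alpha&=\Delta-\delta>0,\\H(Y'|Y)-(r_\beta+R)&=I(X;Y_1)+g-L-R>0,\\H(X,Y'|Y)-(r_\alpha+r_\beta+R+r_\varphi)&=\Delta-g-R-2\delta>0.\end{aligned}$$

Hence $\big(\alpha(X^n),T_{\bar c},\kappa_{\bar c}(S_{\bar c}),F\big)$ is close to uniform and independent of $S_c$ and all the hashes.

Bob-1's view is determined by $S_c$, the hashes, $\alpha(X^n)$, $T_{\bar c}$, $F$, $M_{1Z_1}$ and

$$E_{\bar Z_1}=M_{1\bar Z_1}\oplus\kappa_{\bar c}(S_{\bar c}).$$

So $M_{1\bar Z_1}$ is close to uniform and independent of $V_1$, in the ideal experiment and therefore in the real one. The distance is exponentially small and $k_1=O(n)$, so Lemma 1 gives (4). The conditions for Bob-2's strings are vacuous because $k_2=0$. ∎

## Appendix C. Proofs of Corollaries 1–3

Define

$$\psi(t)=1-h\Big(\frac{1-t}2\Big)=\frac1{\ln2}\sum_{m\ge1}\frac{t^{2m}}{2m(2m-1)}.$$

The series shows that $\psi(t)/t^2$ increases on $(0,1]$. Therefore

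$$\frac{t^2}{2\ln2}\le\psi(t)\le t^2.\tag{17}$$

Let $X$ be uniform and let $W_1$ be BSC($\frac{1-\theta}2$), with $0\le\theta\le\frac12$. Under the coupling (2), the noise pair $(N,N')=(Y\oplus X,Y'\oplus X)$ is independent of $X$. It takes the values $00,01,10,11$ with probabilities $\frac14+\frac\theta2,\ \frac14,\ \frac14,\ \frac14-\frac\theta2$. Conditioning on $N\oplus N'$ gives

$$H(N,N')=2-\tfrac12\psi(2\theta),\qquad\text{so}\qquad J=\tfrac12\psi(2\theta)-2\psi(\theta).\tag{18}$$

As always for (2), $L=0$.

**Corollary 1.** Put $\theta_a=1-2a$, $\theta_b=1-2b$ and $\theta=\theta_a\theta_b$. The quantity $I(Y_1;X,Y_2)=H(Y_1)-h(b)$ is maximized only by uniform $X$. For that input,

$$I(Y_1;X,Y_2)=\psi(\theta_b),\qquad I(X;Y_2)=\psi(\theta_a),\qquad\gamma=\psi(\theta_b)-\psi(\theta).$$

Condition (ii) of Theorem 3 reads $2\psi(\theta_b)\le\psi(\theta_a)$. By (18), condition (i) holds if

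$$\theta\le\tfrac12\qquad\text{and}\qquad\tfrac12\psi(2\theta)<\psi(\theta)+\psi(\theta_b).\tag{19}$$

Assume (ii) and $a\ge\frac18$, so that $\theta_a\le\frac34$. By (17), $\theta_b^2\le\theta_a^2\ln2$. Hence $\theta\le\frac9{16}\sqrt{\ln2}<\frac12$. Since $25/9>4\ln2$, (17) also gives

$$\psi(\theta)+\psi(\theta_b)\ge\frac{(1+\theta_a^{-2})\,\theta^2}{2\ln2}\ge\frac{25\,\theta^2}{18\ln2}>2\theta^2\ge\tfrac12\psi(2\theta).$$

So (19) holds, and Theorem 3 applies.

Now fix any $a\in(0,\frac12)$ and let $\theta_b\to0$. Condition (ii) and $\theta\le\frac12$ eventually hold. Moreover,

$$\psi(\theta)+\psi(\theta_b)-\tfrac12\psi(2\theta)=\frac{(1-\theta_a^2)\,\theta_b^2}{2\ln2}+O(\theta_b^4),$$

which is eventually positive.

Finally, $\max I(X;Y_1)=\psi(\theta_a\theta_b)\le\theta_a^2\psi(\theta_b)$, because $\psi(t)/t^2$ increases. ∎

**Corollary 2.** At $(a,b)=(\frac14,\frac13)$, the maximizer of $I(Y_1;X,Y_2)$ is unique. With that input and the coupling (2), the following strict inequalities hold:

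- $W_1(y|x)\ge\frac5{12}>\frac14=P_Y(y)/2$;
- $J<\gamma$, by the preceding proof;
- $I(X;Y_2)>0.188>0.164>2I(Y_1;X,Y_2)$;
- $\max I(Y_1;X,Y_2)>\max I(X;Y_1)$.

By compactness and uniqueness, every maximizer for a nearby channel is near the uniform law. The coupling (2) is continuous in $(P_X,W)$ and always has $L=0$. So all four inequalities persist in a neighbourhood, and Theorem 3 applies there. ∎

**Corollary 3.** The upper bound $\frac12$ follows from (9). For the lower bound take $Y_2=(X,Y_1)$, uniform $X$ and the coupling (2). Then $\gamma=h(p)$, and (18) gives

$$\gamma-J=H(N,N')-h(p)\ge\tfrac32-1=\tfrac12.$$

The three terms of (10) are $1$, $\frac12$ and $\gamma-J$. Their minimum is $\frac12$. ∎

## Appendix D. Proof of Theorem 4

*Converse.* Here $I(Y_1;Y_2|X)=0$. So (6) gives $R_i\le1-p_i$, and (9) gives $R_i\le p_i$.

*Achievability.* We run two copies of the protocol of [7] on one transmission, essentially as in [1, Protocol 1]. Let $k_i=\lfloor nr_i\rfloor$, where $r_i<\min\{p_i,1-p_i\}$ or $r_i=0$. Alice sends uniform $X^n$.

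Bob-$i$ aborts his transfer if he has fewer than $k_i$ erased or fewer than $k_i$ unerased positions. This has negligible probability. Otherwise he draws a uniform $k_i$-set $\mathcal S_{iZ_i}$ of unerased positions and a uniform $k_i$-set $\mathcal S_{i\bar Z_i}$ of erased positions. He publishes $(\mathcal S_{i0},\mathcal S_{i1})$. Alice publishes $M_{ij}\oplus X^n|_{\mathcal S_{ij}}$ for $j=0,1$. Condition (3) follows.

For either value of $Z_i$, the abort probability is the same. Given no abort, permutation symmetry makes $(\mathcal S_{i0},\mathcal S_{i1})$ a uniform ordered pair of disjoint $k_i$-sets. The two erasure patterns are independent of each other and of Alice's data. Hence $I(Z_1,Z_2;U)=0$.

The ciphertexts for Bob-$\bar i$ are uniform and independent of $X^n$, the erasures, the sets and the inputs of link $i$, because his strings are uniform. Thus $X^n|_{\mathcal S_{i\bar Z_i}}$ remains a perfect one-time pad against Bob-$i$. Hence $I(M_{i\bar Z_i};V_i)=0$. ∎

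## Appendix E. Proof of Theorem 5

*Converse.* Identify inputs that have the same output law. This replaces the input space by a quotient vector space and does not change $\mathcal C_{\rm OT}$. After this identification, $X$ is a function of $(Y_1,Y_2)$.

The component $Q_i$ is the coset $G_iX+\operatorname{im}H_i$, and $Y_i$ is uniform on it. So $I(X;Y_i|Q_i)=0$ for every input law. Also, $I(Y_1;Y_2|X)$ does not depend on the input law. Thus (7) gives the sum-rate bound.

Since $Q_i$ is linear in $X$, uniform $X$ maximizes $H(X|Q_i)$. For that input,

$$H(X|Q_i)=I(X;Y_1,Y_2)-I(X;Y_i)=I(X;Y_{\bar i}|Y_i).$$

So (9) gives the other two bounds.

*Achievability.* Let $X$ be uniform. Each party knows a subspace of the linear forms in the uniform vector $(X,N)$.

We use the classification of triples of subspaces (type $D_4$ in [21]). A finite-dimensional space with three subspaces splits, compatibly with all three, into one-dimensional summands and planes in which the subspaces are three distinct lines.

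One channel use therefore supplies the following independent uniform resources:

- $s_i$ bits known only to Alice and Bob-$i$, for $i=1,2$;
- $s_0$ bits known only to the two Bobs;
- $t$ triples $u=v_1+v_2$, where $v_1,v_2$ are independent, Alice knows $u$, and Bob-$i$ knows $v_i$;
- bits known to all parties or to at most one party, which we discard.

In these terms the claimed region is

$$2R_1\le s_2+t,\qquad2R_2\le s_1+t,\qquad R_1+R_2\le s_0+t.\tag{20}$$

We may assume $s_0+t>0$. If Alice publishes $u$, a triple becomes a bit shared by the Bobs and hidden from her. So, using $O(1)$ channel uses, the Bobs can exchange $Z_1$ and $Z_2$ under one-time pads.

Group the remaining bits in pairs to form symbols of $\mathbb F_4$. Each operation below gives Alice key symbols $K_{i0},K_{i1}$ and gives Bob-$i$ the symbol $K_{iZ_i}$. The first two use linearity in the manner of Körner and Marton [22].

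**(a) Two triples serve both links.** View $u,v_1,v_2$ as vectors in $\mathbb F_4^2$. Fix four pairwise linearly independent vectors $e_{ij}\in\mathbb F_4^2$, and put $K_{ij}=e_{ij}\cdot u$. For each $i$, Bob-$\bar i$ publishes $e_{iZ_i}\cdot v_{\bar i}$, and Bob-$i$ adds $e_{iZ_i}\cdot v_i$.

Bob-$i$ sees only one linear form of $v_{\bar i}$, so $K_{i\bar Z_i}$ is uniform given his view. Given $u$, the published symbols are $e_{1Z_1}\cdot v_2$ and $e_{2Z_2}\cdot(u+v_2)$, which are jointly uniform.

**(b) One triple, and one symbol $\sigma$ shared by Alice and Bob-$\bar i$, serve link $i$.** Put $K_{ij}=u+j\sigma$. Bob-$\bar i$ publishes $v_{\bar i}+Z_i\sigma$, and Bob-$i$ adds $v_i$. The published symbol is uniform given $(u,\sigma)$. The symbol $\sigma$, and hence $K_{i\bar Z_i}$, stays uniform for Bob-$i$.

**(c) Two symbols $\sigma_0,\sigma_1$ shared by Alice and Bob-$\bar i$, and one symbol $w$ shared by the Bobs, serve link $i$.** Put $K_{ij}=\sigma_j$. Bob-$\bar i$ publishes $\sigma_{Z_i}+w$.

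All operations use disjoint resources. Alice then encrypts each $M_{ij}$ with the concatenated symbols $K_{ij}$.

Given her data, the Bobs' messages are uniform for every $(Z_1,Z_2)$. Each unchosen key is uniform for its receiver. The other link's ciphertexts reveal nothing about that key, as in Appendix D. So (3)–(5) hold with no error and no leakage.

It remains to count resources. By symmetry, let $R_1\ge R_2$. We may assume $R_1+R_2\ge t$. Otherwise the pair is dominated by $(\frac t2,\frac t2)$ if $R_1\le\frac t2$, and by $(R_1,t-R_1)$ if $R_1>\frac t2$. In each case the dominating pair satisfies (20).

- If $R_2\ge\frac t2$, use (a) at rate $\frac t2$, and (c) at rate $R_i-\frac t2$ on link $i$. Link $i$ consumes $2R_i-t\le s_{\bar i}$ bits shared by Alice and Bob-$\bar i$.
- If $R_2<\frac t2$, use (a) at rate $R_2$. On link 1, also use (b) at rate $t-2R_2$ and (c) at rate $R_1+R_2-t$. This consumes $2R_1-t\le s_2$ bits shared by Alice and Bob-2.

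Both cases consume $t$ triples and $R_1+R_2-t\le s_0$ bits shared by the Bobs per channel use. Both achieve $(R_1,R_2)$ up to $O(1/n)$. ∎
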